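# On Inherent Privacy of Bayesian Neural Networks: A Sharp Width Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

One draw from a Bayesian posterior can be differentially private without added noise. Known worst-case guarantees of this kind rest on a bounded log-likelihood ratio, conjugacy or log-concavity, and a neural network posterior has none of these properties. We determine when it is nevertheless private.

Consider a network of fixed depth and width $m$, with ReLU or a smooth activation, Gaussian weight priors and a logistic likelihood. If $m\ge Cn^2\log^4m$, releasing all weights of one exact posterior sample is private on every dataset of $n$ records. Up to an error $O(n\sqrt{\log(1/\delta)/m})$, the guarantee is that of Bayesian logistic regression with the same prior output variance.

The exponent $2$ is optimal. For a ReLU network with one hidden layer and $n\ge\sqrt m\log^{11}m$, changing one label can move the posterior to total variation distance $1-o(1)$. The failure occurs because the posterior grows a single very large neuron whose orientation one record can decide.

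## 1 Introduction

**Background and Motivation.** Differential Privacy (DP) [2] is usually obtained by perturbing a computation. One-Posterior-Sampling (OPS) instead releases a single posterior draw and relies on the randomness already present. Zhou and Liu [1] expressed the privacy loss of OPS through posterior moments of one record's log-likelihood ratio. For generalized linear models (GLMs) with bounded scores and Gaussian priors, they obtained a guarantee that is controlled by the prior variance and holds at every sample size. Their aim was to enlarge the class of models with such guarantees and to understand the role of the sample size.

A Bayesian neural network is a GLM whose features are also inferred from the private data. Its log-likelihood is unbounded, its posterior is not log-concave, and a sample exposes all hidden weights. We ask whether the GLM guarantee survives. It does for up to about $\sqrt m$ records, and beyond that it can fail completely.

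**Our Contributions.**

- We prove a worst-case DP guarantee for the *unmodified* posterior of a deep network of width $m\ge Cn^2\log^4m$ (Theorem 5). It covers ReLU and needs no assumption on the labels, the input dimension or the conditioning of the design.
- We show that the hidden layers are released almost for free. The leading term is the guarantee of the last layer alone.
- We prove that quadratic width is necessary up to logarithms, already with one hidden layer (Theorem 6). Below that width, OPS is not $(\varepsilon,\delta)$-DP for any fixed $\varepsilon<\infty$ and $\delta<1$.

**Related Work.** The first guarantees for OPS assumed bounded log-likelihood ratios [3, 4]. Later work treated conjugate families and strongly log-concave posteriors [1, 5, 6, 7], and Gaussian process regression [8]. Deriving DP from posterior concentration goes back to [5]. Other approaches change the likelihood [9], or contaminate the data and protect typical datasets [10]. Ye et al. [11] bound the KL privacy loss of training wide networks by Langevin diffusion for a finite time. We know of no earlier worst-case guarantee, or matching impossibility result, for the exact posterior of a finite network with Gaussian priors.

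For fixed data and $m\to\infty$, the network posterior converges to a Gaussian process posterior [12]. For Gaussian likelihoods, Hron et al. [13] integrate out the last layer and show that the hidden weights revert to their prior. We use the same split, with bounds uniform over datasets. Tiwary et al. [14] prove Poincaré inequalities for wide network posteriors from local curvature estimates.

Our proofs borrow four further ideas. The largest backpropagated derivative controls the nonlinearity of a wide network [15]. ReLU networks can be analyzed by counting sign changes [16]. Convexity inequalities follow from averaging Brownian drifts [18, 19]. Transport inequalities imply concentration [20].

## 2 Preliminaries

Datasets $Y,Y'$ are *unbounded* neighbors if they differ by adding or removing a record, and *bounded* neighbors if they differ by replacing one. We write $P=\pi(\cdot|Y)$ and $Q=\pi(\cdot|Y')$.

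**Definition 1 (DP of OPS).** OPS is $(\varepsilon,\delta)$-DP on datasets of at most $n$ records if $P(S)\le e^\varepsilon Q(S)+\delta$ for all events $S$ and all ordered pairs of such neighbors.

With $\Phi$ the standard normal distribution function, the privacy profile of $\mu$-Gaussian DP is
$$\delta_\mu(\varepsilon)=\Phi(-\varepsilon/\mu+\mu/2)-e^\varepsilon\,\Phi(-\varepsilon/\mu-\mu/2).$$

**Proposition 1 ([7, Theorem 2.1]).** *Let $P\propto e^{-U}$ and $Q\propto e^{-U'}$, where $U,U'$ are $1$-strongly convex and $U-U'$ is $\mu$-Lipschitz. Then $P(S)\le e^\varepsilon Q(S)+\delta_\mu(\varepsilon)$ for all $S$ and all $\varepsilon>0$.*

**Definition 2 (Bayesian neural network).** Inputs $x\in\mathbb R^d$ satisfy $|x|\le1$, where $|\cdot|$ is the Euclidean norm. With $H$ hidden layers of width $m$, set $\xi^0=x$ and
$$z^l=W^l\xi^{l-1},\qquad h^l=\sigma(z^l)\in\mathbb R^m,\qquad f_\theta(x)=\tau\langle a,\xi^H\rangle,$$
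where $\xi^l=(h^l/\sqrt m,\beta)$ for $1\le l<H$ and $\xi^H=h^H/\sqrt m$. Under the prior $\pi$, all entries of $\theta=(W,a)=(W^1,\dots,W^H,a)$ are independent $\mathcal N(0,1)$.

The constant $\beta>0$ supplies biases to layers $2,\dots,H$. A first-layer bias is obtained by giving $x$ a constant coordinate. The scale $\tau>0$ determines the largest prior variance of the output,
$$s^2\triangleq\sup_{|x|\le1}\operatorname{Var}_\pi f_\theta(x).$$

**Assumption 1.**

1. The activation $\sigma$ is Lipschitz, and its right derivative $\sigma'$ is Lipschitz on $(-\infty,0)$ and on $[0,\infty)$.
2. A record $(x,y)$ has likelihood proportional to $\exp\{-\varphi(f_\theta(x),y)\}$. The loss $\varphi\ge0$ is $C^2$ in its first argument, with $|\varphi'|\le L$, $0\le\varphi''\le A$ and $\varphi(0,y)\le A$.

This covers ReLU, leaky ReLU, ELU, GELU, softplus and tanh. It covers the logistic loss $\varphi(t,y)=\log(1+e^{-yt})$, $y=\pm1$, with $L=1$.

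Assumption 1 is in force throughout. Constants $c,C>0$ depend only on $H,\sigma,\beta,\tau,L,A$ and may change from line to line. For a sufficiently large constant $C_0$ of this kind, the **width condition** is
$$n\ge1,\qquad m\ge2,\qquad m\ge C_0\,n^2\log^4m.\tag{1}$$

## 3 A Framework for Privacy Loss from Network Posteriors

We separate the privacy loss of the hidden weights from that of the last layer. We then show that the first part is a slowly varying function of a well-concentrated random variable.

### 3.1 Privacy Loss Decomposition for Neighboring Posteriors

Fix neighbors $Y,Y'$ with at most $n$ records each. The part of $W^1$ orthogonal to their inputs is independent standard Gaussian noise under both posteriors. We discard it and assume $d\le n+1$.

Let $V_Y$ be the total loss on $Y$. As in [1], let $c_1=V_{Y'}-V_Y$ be the log-likelihood ratio. For $t\in[0,1]$ define
$$V_t=(1-t)V_{Y'}+tV_Y,\qquad \Pi_t\propto e^{-V_t}\pi,\qquad \bar c_t(W)=\mathbb E_{\Pi_t}[c_1\mid W].$$
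Thus $\Pi_0=Q$ and $\Pi_1=P$. The marginal density $\nu_t$ of $W$ satisfies
$$\partial_t\log\nu_t(W)=\bar c_t(W)-\mathbb E_{\Pi_t}\bar c_t.\tag{2}$$
The privacy loss is therefore
$$\log\frac{P(\theta)}{Q(\theta)}=\underbrace{\int_0^1\big(\bar c_t(W)-\mathbb E_{\Pi_t}\bar c_t\big)\,dt}_{\triangleq\ \mathcal L(W)}+\log\frac{P(a|W)}{Q(a|W)}.\tag{3}$$
The second term is the privacy loss of a GLM. We control the first on the convex set
$$\mathcal K=\big\{\theta:\ \|W^l\|_{\rm op}\le3\sqrt m\ \text{ for all } l,\quad |a|\le3\sqrt m\big\}.$$

**Lemma 2 (Sensitivity to the hidden weights).** *The functions $\bar c_t$ and $\mathcal L$ are $Cn/\sqrt m$-Lipschitz on $\mathcal K$.*

The proof is in Appendix A.2. The gradient of $c_1$ itself can be of order one. The gain comes from averaging over the last layer.

### 3.2 Concentration of the Posterior

Let $b^l_j(x)=\sqrt m\,\partial f_\theta(x)/\partial h^l_j$ be the scaled influence of neuron $j$ in layer $l$.

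**Lemma 3 (No dominant neuron).** *Fix $K\ge1$, and let the constants also depend on $K$. Under (1), the event*
$$\mathcal G=\big\{\theta\in\mathcal K:\ |b^l_j(x)|\le C\log^2m\ \text{ for all } l,j\text{ and all inputs }x\text{ of }Y\cup Y'\big\}$$
*has $\Pi_t$-probability at least $1-m^{-K}$ for every $t$.*

**Theorem 4 (Gaussian concentration).** *Under (1), for every $t\in[0,1]$, every $1$-Lipschitz function $F$ of $\theta$ and every $r>0$,*
$$\Pi_t\big(\theta\in\mathcal K,\ F(\theta)\ge\mathbb E_{\Pi_t}F+r\big)\le e^{2-r^2/8}.$$

The proofs are in Appendices A.3 and A.4. We sketch the second. Generate the posterior and a conditioned copy of it from the same Brownian motion, and average the two drifts. Averaging saves an amount of entropy proportional to the squared distance between the drifts. It increases the convex loss only through the nonlinearity of the network, and Lemma 3 bounds this increase by a fraction $Cn\log^2m/\sqrt m$ of the saving. For ReLU the comparison holds only in expectation, and it uses the fact that an adapted drift cannot predict which neurons will end up at the kink.

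## 4 DP Guarantees of OPS above Quadratic Width

**Theorem 5 (Inherent privacy of wide networks).** *Assume (1). Let $e^{-\sqrt m}\le\delta\le1/2$ and*
$$\eta=Cn\sqrt{\log(1/\delta)/m}.$$
*On datasets of at most $n$ records, in any input dimension:*

1. *Releasing the hidden weights $W$ of one posterior sample is $(\eta,\delta)$-DP under either neighboring relation.*
2. *Releasing the whole sample $\theta$ is $\big(\varepsilon+\eta,\ \delta_\mu(\varepsilon)+\delta\big)$-DP for every $\varepsilon>0$. Here $\mu=Ls+\eta$ under unbounded neighboring and $\mu=2Ls+\eta$ under bounded neighboring.*

The proof is in Appendix A.5. The theorem has two main consequences.

**Prior regularization.** To leading order, the architecture enters only through the prior output variance $s^2$. For a GLM with prior $\mathcal N(0,\tau^2I)$ and $|x|\le R$ we have $s=\tau R$. The values $\mu=Ls$ and $\mu=2Ls$ then correspond exactly to the GLM bounds in [1].

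**Sample size.** Unlike the GLM guarantee, this one weakens as $n$ grows. Section 5 shows that the weakening is real.

**Example 1 (Deep ReLU classifier).** Take the logistic loss and $\sigma(z)=\sqrt2\max(z,0)$. Then $s^2=\tau^2(1+(H-1)\beta^2)$ at every width. Suppose $m\to\infty$ subject to (1), and take $\delta=1/m$. Under unbounded neighboring, the worst-case privacy profile is asymptotically at most $\delta_s(\varepsilon)$. The same holds for a label flip, since then $c_1=\pm f_\theta(x)$.

**Remark 1 (Rényi DP is unavailable).** Let $H\ge2$ in Example 1, with $Y'=\emptyset$ and $Y=\{(e_1,1)\}$. By the identity of [1], finiteness of $D_\alpha(Q\|P)$ requires $\mathbb E_\pi e^{-(\alpha-1)f_\theta(e_1)}<\infty$. If all hidden weights lie in $[r,2r]$ and all entries of $a$ lie in $[-2r,-r]$, then $-f_\theta(e_1)$ is at least of order $r^{H+1}$. For fixed $m$, this region has prior mass $e^{-O(r^2)}$ as $r\to\infty$. Hence $D_\alpha(Q\|P)=\infty$ for every $\alpha>1$ and every width. This reflects the heavy tails of deep priors [22], and it shows that the additive $\delta$ in Theorem 5(2) cannot be dropped.

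## 5 Failure of DP below Quadratic Width

**Theorem 6 (Quadratic width is necessary).** *Let $H=1$ and $\sigma(z)=\max(z,0)$, with the logistic loss. Fix $\tau>0$ and $\gamma\in(0,1)$. For all sufficiently large $m$ and all $n,d\ge\sqrt m\log^{11}m$, there are datasets of $n$ records that differ in one label and satisfy*
$$\mathrm{TV}(P,Q)\ge1-\gamma.$$
*The same holds for two datasets of at most $n$ records that differ by one added record. In both cases the optimal test thresholds a single output $f_\theta(x_*)$.*

The proof is in Appendix A.6, and we sketch it here. The labels describe a function with a kink on each of $k$ coordinate axes. Neurons of ordinary size cannot fit these kinks. A neuron with weights of size about $m^{1/4}$ can, at a prior cost of about $\sqrt m$, which slightly more than $\sqrt m$ records suffice to pay.

We show that the posterior grows exactly one such neuron. It has $2^k$ equally likely orientations. They fit the data equally well, but disagree widely at a point $x_*$ off the axes. A record at $x_*$ then selects among them.

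**The threshold.** Let $m=n^\kappa$ in this model, with unrestricted input dimension and $n\to\infty$. If $\kappa>2$, Theorem 5 gives the GLM guarantee. If $0<\kappa<2$, Theorem 6 excludes every fixed $(\varepsilon,\delta)$ with $\delta<1$, however small the fixed prior scale $\tau$ is.

## 6 Discussion

Up to logarithms, an exact Bayesian neural network of width $m$ protects $\sqrt m$ arbitrary records, and in general no more. Within that range, learning the features costs almost no privacy. Both bounds turn on whether the posterior can grow a dominant neuron: Lemma 3 excludes one, and Theorem 6 constructs one.

The results have limits. The constants are not optimized and grow with depth, and the two bounds differ by logarithmic factors. The lower bound concerns one hidden ReLU layer and worst-case data. It shows that the exponent in Theorem 5 cannot be lowered in general, but it does not determine the threshold for each depth and activation. Bounded activations or lighter-tailed priors may permit narrower networks. Finally, the guarantee concerns exact samples. A sampler with total variation error $\delta'$ turns $(\varepsilon,\delta)$-DP into $(\varepsilon,\delta+(1+e^\varepsilon)\delta')$-DP.

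# Appendix

## A.1 Notation and Basic Estimates

We use Gaussian concentration, the operator norm bound for Gaussian matrices, and the Chernoff, Bernstein and Hanson–Wright inequalities in their standard forms [24].

In A.1–A.4, $(V,\Pi)$ denotes any $(V_t,\Pi_t)$. Thus $V=\sum_i\kappa_i\varphi(f_\theta(x_i),y_i)$ has at most $n+1$ terms, with weights $\kappa_i\in[0,1]$.

Put $W^{H+1}=a^\top$ and $z^{H+1}=\langle a,\xi^H\rangle$. For $l\ge2$, let $\tilde W^l$ consist of the first $m$ columns of $W^l$. With $g^l=\partial f/\partial z^l$ and $\odot$ the entrywise product,
$$g^{H+1}=\tau,\qquad b^l=(\tilde W^{l+1})^\top g^{l+1},\qquad g^l=m^{-1/2}\sigma'(z^l)\odot b^l .$$

**(B1) Norm bounds.** We have $\pi(\mathcal K^c)\le Ce^{-cm}$. For $\theta,\hat\theta\in\mathcal K$, induction over the layers gives
$$|\xi^l|,\,|g^l|\le C,\qquad |\hat z^l-z^l|\le C|\hat\theta-\theta|,\qquad |\hat\xi^l-\xi^l|\le C|\hat\theta-\theta|/\sqrt m.$$
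The bounds on $z^l$ and $\xi^l$ involve only layers $1,\dots,l$.

**(B2) Comparison with the prior.** Since $V\ge0$ and $\mathbb E_\pi V\le Cn$, Jensen's inequality gives $\Pi\le e^{Cn}\pi$. The same holds conditionally on $W^1,\dots,W^l$ whenever these layers obey the bounds defining $\mathcal K$.

**(B3) Negligible events.** Call $X$ *tame* if $|X|\le m^C(1+|\theta|)^C$. All network quantities and gradients below are tame. Suppose (1) holds, $\pi(E)\le e^{-\sqrt m}$ and $1\le p\le\log^2m$. By (B2) and Cauchy–Schwarz,
$$\|X\mathbf 1_E\|_{L^p(\Pi)}\le e^{(Cn-\sqrt m/2)/p}\,\|X\|_{L^{2p}(\pi)}\le1/m .$$
Taking $E=\mathcal K^c$ also shows that $\|X\|_{L^p(\Pi)}\le m^C$.

**(B4) Integration by parts.** Let $w$ be a block of coordinates of $\theta$, and let $\xi$ be a tame vector that does not depend on $w$. For $X=\langle w,\xi\rangle$ and even $p$,
$$\mathbb E_\Pi X^p=(p-1)\,\mathbb E_\Pi\big[|\xi|^2X^{p-2}\big]-\mathbb E_\Pi\big[\langle\nabla_wV,\xi\rangle X^{p-1}\big].$$
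Hölder's inequality then gives, with norms in $L^p(\Pi)$,
$$\|X\|_p\le\sqrt p\,\big\||\xi|\big\|_p+\|\langle\nabla_wV,\xi\rangle\|_p .\tag{A.1}$$

## A.2 Proof of Lemma 2

The function $\bar c_t$ depends on $W$ only through the features $\phi_i=\tau\xi^H(x_i)$. By (B1), it suffices to bound its derivative by $Cn$ when $|\phi_i|\le C$ and each $\phi_i$ moves with velocity $|\dot\phi_i|\le1$.

All expectations in this proof are over $a$ given the features. Let $\mathbf F$ be the matrix with rows $\phi_i$. Put $r_i=\kappa_i\varphi'(\langle a,\phi_i\rangle,y_i)$ and $\Lambda=\operatorname{diag}(\kappa_i\varphi''(\langle a,\phi_i\rangle,y_i))$. The Brascamp–Lieb inequality [21] states that
$$\operatorname{Var}(G)\le\mathbb E\big[\nabla G^\top(I+\mathbf F^\top\Lambda\mathbf F)^{-1}\nabla G\big].$$
In particular, $\operatorname{Cov}(a)\preceq I$ and $\operatorname{Var}(c_1)\le C$. A law with mean $\bar a$ has relative entropy at least $|\bar a|^2/2$ with respect to the standard Gaussian. The argument of (B2) therefore gives $|\bar a|^2\le Cn$ for $\bar a=\mathbb Ea$.

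With $u_i=\langle\bar a,\dot\phi_i\rangle$, the derivative of $\bar c_t$ is
$$\mathbb E\dot c_1-\operatorname{Cov}\Big(c_1,\sum_ir_i\langle a-\bar a,\dot\phi_i\rangle\Big)-\operatorname{Cov}\Big(c_1,\sum_ir_iu_i\Big).$$
The first term is at most $C(1+|\bar a|)$ in absolute value. The first sum has $L^2$ norm at most $L(n+1)$. The second sum has gradient $\mathbf F^\top\Lambda u$, so its variance is at most
$$\mathbb E\big[u^\top\Lambda\mathbf F(I+\mathbf F^\top\Lambda\mathbf F)^{-1}\mathbf F^\top\Lambda u\big]\le\mathbb E[u^\top\Lambda u]\le A(n+1)|\bar a|^2\le Cn^2.$$
Cauchy–Schwarz proves the claim for $\bar c_t$, and (3) gives it for $\mathcal L$. ∎

## A.3 Proof of Lemma 3

Let $\omega=\sqrt{\log m}$. Call $y\in\mathbb R^m$ *$N$-flat* if $y=y'+y''$ with $\|y'\|_\infty\le C\omega$ and $|y''|\le C\omega\sqrt N$. Such a vector has at most $N$ coordinates larger than $2C\omega$ in absolute value. It also satisfies
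$$\sum_k|\Gamma_k|y_k^2\le C\omega^2N\quad\text{whenever }\|\Gamma\|_\infty\le C\text{ and }\|\Gamma\|_1\le CN.\tag{A.2}$$

A Gaussian vector with covariance $\preceq CI$ and mean of norm at most $Cm^{1/4}$ is $\sqrt m$-flat with probability at least $1-e^{-2\sqrt m}$. Indeed, the distance from the centered vector to $[-C\omega,C\omega]^m$ has mean at most $1$, and it is a $C$-Lipschitz function of a standard Gaussian vector.

Fix a neuron $(l,j)$ with incoming row $w$ and outgoing column $v$. The *cut network* is obtained by setting $v=0$. Its quantities are marked with a ring, and they do not depend on $v$. If $\theta\in\mathcal K$, the cut network is also in $\mathcal K$. Let $J^r$ be the Jacobian of $z^r$ with respect to $z^{l+1}$ in the cut network.

*Step 1: a regular event.* Let $\mathcal R\subset\mathcal K$ be the event that, for every input $x_i$, every neuron $(l,j)$ and every $l<r\le H$:

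1. $J^rv$ and $\mathring b^r$ are $\sqrt m$-flat;
2. $\#\{k:|\mathring z^r_k|\le\rho\}\le C(m\rho+\sqrt m)$ for all $\rho>0$.

We claim that $\pi(\mathcal R^c)\le e^{-\sqrt m}$. Given a cut network in $\mathcal K$, the vector $J^rv$ is centered Gaussian with covariance $\preceq CI$. Also $\mathring b^H=\tau a$.

For $r<H$, condition on $\mathring z^{r+1}$ and on all layers other than $W^{r+1}$. Then $\mathring b^r$ is Gaussian with covariance $\preceq|\mathring g^{r+1}|^2I$ and mean of norm at most $|\langle\mathring z^{r+1},\mathring g^{r+1}\rangle|/\beta$. This inner product is linear in $a$, and its coefficient vector has norm at most $C$ on $\mathcal K$. So, within $\mathcal K$, it exceeds $Cm^{1/4}$ with probability at most $e^{-2\sqrt m}$.

For property 2, the $\mathring z^r_k$ are independent given the lower layers, and Gaussian with variance at least $\beta^2$. Apply Chernoff's bound at dyadic $\rho\in[m^{-1/2},1]$. A union bound over inputs, neurons and layers proves the claim.

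*Step 2: cutting a neuron.* We show that on $\mathcal R$, at each input,
$$|b^l_j-\langle v,\mathring g^{l+1}\rangle|\le C\omega^3(1+|h^l_j|).\tag{A.3}$$
The left side vanishes if $l=H$ or $h^l_j=0$. Otherwise put $\chi=h^l_j/\sqrt m$ and $N=\omega(1+|h^l_j|)\sqrt m$.

Let $\Delta^r=z^r-\mathring z^r$. Let $y^r$ be the derivative of $z^r$ in the full network when $z^{l+1}$ moves in direction $v$. Both $u^r=\Delta^r/\chi$ and $u^r=y^r$ satisfy a recursion of the form
$$u^{l+1}=v,\qquad u^{r+1}=m^{-1/2}\tilde W^{r+1}\big[(\sigma'(\mathring z^r)+\Gamma^r)\odot u^r\big].$$
Here $\sigma'(\mathring z^r)+\Gamma^r$ is the vector of secant slopes in the first case, and $\sigma'(z^r)$ in the second. In both cases Assumption 1 gives
$$|\Gamma^r_k|\le C\min\big\{1,\ |\Delta^r_k|+\mathbf 1\{|\mathring z^r_k|\le|\Delta^r_k|\}\big\}.$$
The vectors $J^rv$ satisfy the same recursion with $\Gamma^r=0$.

We prove by induction that $|u^r-J^rv|\le C\omega\sqrt N$ in both cases. This is trivial for $r=l+1$. If it holds at $r$, then both versions of $u^r$ are $N$-flat. All but $N$ coordinates of $\Delta^r$ are therefore at most $C|\chi|\omega$ in absolute value.

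By property 2, at most $CN$ indices satisfy $|\mathring z^r_k|\le|\Delta^r_k|$. Also $\|\Delta^r\|_1\le\sqrt m\,|\Delta^r|\le C\sqrt m\,|h^l_j|\le CN$. Hence $\|\Gamma^r\|_1\le CN$, and (A.2) gives $|\Gamma^r\odot u^r|\le C\omega\sqrt N$. This proves the bound at $r+1$.

Finally, $b^l_j=\tau y^{H+1}$, and
$$\langle\mathring g^{r+1},y^{r+1}\rangle-\langle\mathring g^r,y^r\rangle=m^{-1/2}\langle\mathring b^r,\Gamma^r\odot y^r\rangle .$$
By Cauchy–Schwarz and (A.2), each difference is at most $C\omega^2N/\sqrt m$ in absolute value. Summing over $r$ proves (A.3).

*Step 3: posterior moments.* Take $p=2\lceil(K+2)\log m\rceil$, and set
$$S=\max_i\|z^l_j(x_i)\|_{L^p(\Pi)},\qquad T=\max_i\|b^l_j(x_i)\|_{L^p(\Pi)}.$$
The chain rule gives
$$\nabla_wf=m^{-1/2}b^l_j\,\sigma'(z^l_j)\,\xi^{l-1},\qquad\nabla_vf=m^{-1/2}h^l_j\,g^{l+1}.$$
Apply (A.1) to $\langle w,\xi^{l-1}\rangle$ and to $\langle v,\mathring g^{l+1}\rangle$. Use (B1) and (A.3) on $\mathcal R$, and (B3) on its complement. This yields
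$$S\le C\sqrt p+\frac{Cn}{\sqrt m}\,T,\qquad T\le C\sqrt p+C\Big(\frac n{\sqrt m}+\omega^3\Big)(1+S).$$
By (1), $n\omega^3/\sqrt m$ is small. Hence $S\le C\sqrt p$ and $T\le C\log^2m$. Markov's inequality gives $\Pi(|b^l_j(x_i)|>eT)\le e^{-p}$, and a union bound completes the proof. ∎

## A.4 Proof of Theorem 4

We use Föllmer's construction [17, 18]. Let $\rho$ have a bounded density $\mathsf g$ with respect to the standard Gaussian law $\mathcal N$, and let $\mathbf B$ be a Brownian motion. Let $X$ start at $0$ and solve
$$dX_t=d\mathbf B_t+u_t\,dt,\qquad u_t=\nabla_x\log\mathbb E\,\mathsf g(x+\mathbf B_{1-t})\big|_{x=X_t}.$$
The drift is smooth for $t<1$, so the solution is pathwise unique and adapted to $\mathbf B$. The following hold.

- $X_1\sim\rho$ and $\frac12\mathbb E\int_0^1|u_t|^2dt=\mathrm{KL}(\rho\|\mathcal N)$.
- Given the past at time $t$, $X_1$ has density proportional to $\mathsf g$ with respect to $\mathcal N(X_t,(1-t)I)$.
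- For any adapted drift $\hat u$, the law of $\mathbf B_1+\int_0^1\hat u_t\,dt$ has relative entropy at most $\frac12\mathbb E\int_0^1|\hat u_t|^2dt$ with respect to $\mathcal N$.

*Step 1: the coupling.* Let $E\subset\mathcal K$ have positive probability, and let $\rho=\Pi(\cdot|E)$. Take independent Brownian motions $\mathbf B^1,\dots,\mathbf B^{H+1}$, one for each layer.

Generate $\theta\sim\Pi$ from the bottom up, applying the construction to the conditional law of each layer given the lower ones. Call the processes $X^l$ and the drifts $u^l$. Generate $\theta'\sim\rho$ from the same Brownian motions, with drifts $u'^l$.

Let $\mathcal F^l_t$ be generated by $\mathbf B^1,\dots,\mathbf B^{l-1}$ and by $\mathbf B^l$ up to time $t$. Put
$$\bar\theta=\tfrac12(\theta+\theta'),\qquad\mathcal D=\sum_l\mathbb E\int_0^1|u^l_t-u'^l_t|^2dt .$$
Then $\mathbb E|\theta-\theta'|^2\le\mathcal D<\infty$.

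The midpoint $\bar\theta$ is generated by the averaged drift. The parallelogram law and the chain rule for relative entropy give
$$0\le\mathrm{KL}(\mathrm{Law}(\bar\theta)\|\Pi)\le\tfrac12\mathrm{KL}(\rho\|\Pi)-\tfrac18\mathcal D+\mathbb E\big[V(\bar\theta)-\tfrac12V(\theta)-\tfrac12V(\theta')\big].\tag{A.4}$$

*Step 2: a good event.* Consider the martingales $\Upsilon^l_t=\mathbb E[\,|\nabla V(\theta)|^2\mathbf 1\{\theta\notin\mathcal G\}\mid\mathcal F^l_t]$, and let
$$\Omega=\Big\{\theta\in\mathcal G,\ \sup_{l,t}\Upsilon^l_t\le1\Big\}.$$
Lemma 3, (B3) and Doob's inequality give $\Pr(\Omega^c)\le m^{C-K/2}$. Also $\mathbb EV(\bar\theta)^2\le m^C$. These exponents $C$ do not depend on $K$. Fix $K$ so large that $\mathbb E[V(\bar\theta);\Omega^c]\le1$. Since $V\ge0$, the event $\Omega^c$ contributes at most $1$ to the last term of (A.4).

*Step 3: linearization.* Let $\hat\theta$ be $\theta'$ or $\bar\theta$, and mark its quantities with hats. On $\Omega$, both $\theta$ and $\hat\theta$ lie in $\mathcal K$. Fix an input $x_i$ and put $\Delta^l=\hat z^l-z^l$. Expanding one layer at a time gives the exact identity
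$$\begin{aligned}R_i(\hat\theta)&\triangleq f_{\hat\theta}-f_\theta-\langle\nabla f_\theta,\hat\theta-\theta\rangle\\&=\frac1{\sqrt m}\sum_{l=1}^H\big\langle b^l,\ \sigma(\hat z^l)-\sigma(z^l)-\sigma'(z^l)\odot\Delta^l\big\rangle+\sum_{l=2}^{H+1}\big\langle g^l,(\hat W^l-W^l)(\hat\xi^{l-1}-\xi^{l-1})\big\rangle .\end{aligned}$$
By (B1) and the definition of $\mathcal G$, on $\Omega$ we have
$$|R_i(\hat\theta)|\le\frac{C\log^2m}{\sqrt m}\Big(|\hat\theta-\theta|^2+\sum_{l,j}|\Delta^l_j|\,\mathbf 1\{|z^l_j|\le|\Delta^l_j|\}\Big).\tag{A.5}$$

*Step 4: the kink terms.* We show that the double sum in (A.5) has expectation at most $C\mathcal D$ on $\Omega$. Fix $l$ and write $\xi=\xi^{l-1}$. If $\xi=0$, then $l=1$ and $\Delta^l=0$, so we may assume $\xi\ne0$.

We first bound the conditional density of $z^l_j$. Given $\mathcal F^l_t$, the remaining weights have density proportional to
$$\exp\Big(-\frac{|W^l-X^l_t|^2}{2(1-t)}-\frac12\sum_{r>l}|W^r|^2-V\Big).$$
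Let $\zeta$ be the component along $\xi/|\xi|$ of row $j$ of $W^l-X^l_t$. Let $\partial V$ be the derivative of $V$ in that coordinate. On $\mathcal G$ we have $|\partial V|\le Cn\log^2m/\sqrt m\le1$. So if $\Upsilon^l_t\le1$, the conditional $L^2$ norm of $\partial V$ is at most $\sqrt2$.

Integration by parts, as in (B4), then bounds the conditional $L^2$ norm of $\zeta$ by $C\sqrt{1-t}$. The conditional density $\mathsf p$ of $\zeta$ therefore satisfies
$$\sup\mathsf p\le\int|\mathsf p'|\le\mathbb E\Big[\Big|\frac\zeta{1-t}+\partial V\Big|\ \Big|\ \mathcal F^l_t\Big]\le\frac C{\sqrt{1-t}}.$$
Thus, on $\{\Upsilon^l_t\le1\}$,
$$\Pr(|z^l_j|\le r\mid\mathcal F^l_t)\le\frac{Cr}{|\xi|\sqrt{1-t}}\qquad\text{for all }r\ge0.\tag{A.6}$$

Next we split $\Delta^l$ over time. Let $t_k=1-4^{-k}$ for $k\ge0$, and let $d^k$ be the increment of $\hat X^l_t\hat\xi-X^l_t\xi$ over $I_k=[t_k,t_{k+1}]$. Then $\Delta^l=\sum_kd^k$, and
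$$d^k=\int_{I_k}(\hat u^l_t-u^l_t)\hat\xi\,dt+\Big(\mathbf B^l_{t_{k+1}}-\mathbf B^l_{t_k}+\int_{I_k}u^l_t\,dt\Big)(\hat\xi-\xi).$$

Let $\mathcal K_l\in\mathcal F^l_0$ be the event that layers $1,\dots,l-1$ of $\theta$ obey the bounds defining $\mathcal K$. Those of $\hat\theta$ then obey them too. On $\mathcal K_l$, (B2) gives $\mathbb E[\int_0^1|u^l_t|^2dt\mid\mathcal F^l_0]\le Cn\le Cm$. By (B1), $m\,\mathbb E[|\hat\xi-\xi|^2;\mathcal K_l]\le C\mathcal D$. Moreover, $|\xi|\ge\beta$ if $l\ge2$, while $\hat\xi=\xi=x_i$ if $l=1$. In either case,
$$\mathbb E\big[|d^k|^2/|\xi|;\ \mathcal K_l\big]\le C4^{-k}\mathcal D.\tag{A.7}$$

Choose $\alpha_k=c\,2^{-k/4}$ with $\sum_k\alpha_k=1/2$. Some $k$ satisfies $|\Delta^l_j|\le|d^k_j|/\alpha_k$, so
$$|\Delta^l_j|\,\mathbf 1\{|z^l_j|\le|\Delta^l_j|\}\le\sum_k\frac{|d^k_j|}{\alpha_k}\,\mathbf 1\Big\{|z^l_j|\le\frac{|d^k_j|}{\alpha_k}\Big\}.$$
Both $d^k$ and the event $\mathcal K_l\cap\{\Upsilon^l_{t_{k+1}}\le1\}\supset\Omega$ are $\mathcal F^l_{t_{k+1}}$-measurable. Apply (A.6) at time $t_{k+1}$, sum over $j$ and use (A.7). The expectation is at most $C\sum_k2^k\alpha_k^{-2}4^{-k}\mathcal D\le C\mathcal D$, as required.

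*Step 5: conclusion.* At $x_i$ we have $f_{\bar\theta}-\frac12(f_\theta+f_{\theta'})=R_i(\bar\theta)-\frac12R_i(\theta')$. The loss is convex and $L$-Lipschitz in the output. Steps 2–4 therefore bound the last term of (A.4) by
$$\frac{Cn\log^2m}{\sqrt m}\,\mathcal D+1\le\frac{\mathcal D}{16}+1,$$
where we used (1). Hence
$$\mathbb E|\theta-\theta'|^2\le\mathcal D\le8\log\frac1{\Pi(E)}+16 .$$
For $E=\mathcal K\cap\{F\ge\mathbb E_\Pi F+r\}$ we have $r\le\mathbb E[F(\theta')-F(\theta)]\le\sqrt{\mathcal D}$. This gives $\Pi(E)\le e^{2-r^2/8}$. ∎

## A.5 Proof of Theorem 5

*Step 1: the hidden weights.* Let $\eta_0=Cn/\sqrt m$ be the constant in Lemma 2. Extend $\bar c_t$ and $\mathcal L$ from $\mathcal K$ to globally $\eta_0$-Lipschitz functions. The estimates on $a$ in A.2 show that $\bar c_t$ is tame, and so is its extension. Theorem 4 and (B3) give $\mathbb E_{\Pi_t}|\bar c_t-\mathbb E_{\Pi_t}\bar c_t|\le C\eta_0$. Integrating (2),
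$$\mathbb E_P(1-e^{-\mathcal L})_+=\mathrm{TV}(\nu_1,\nu_0)\le C\eta_0 .$$

Let $\mathcal L_0$ be the $P$-mean of the extension of $\mathcal L$. By Theorem 4, $\mathcal L\ge\mathcal L_0-C\eta_0$ with $P$-probability at least $1/2$. Since $\eta_0$ is small, the last display forces $\mathcal L_0\le C\eta_0$.

Now $P(\mathcal K^c)\le e^{-cm}\le\delta/6$. A second use of Theorem 4 therefore gives $P(\mathcal L>\eta)\le\delta/3$. This proves part 1.

*Step 2: the last layer.* Let $x$ be the input of a differing record. The function $\tau|\xi^H(x)|$ is $C/\sqrt m$-Lipschitz on $\mathcal K$, and its prior mean is at most $s$. Its Lipschitz extension has prior mean at most $s+1/m$. Gaussian concentration and (B2) show that, with $P$-probability at least $1-\delta/3$,
$$\tau|\xi^H(x)|\le s+C\sqrt{\frac{n+\log(1/\delta)}m}\le s+\frac\eta{2L}.$$

Let $\mathcal W$ be the set of $W$ for which $\mathcal L(W)\le\eta$ and this bound holds at each of the at most two differing inputs. Then $\nu_1(\mathcal W^c)\le\delta$.

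For $W\in\mathcal W$, the two conditional laws of $a$ have $1$-strongly convex potentials with a $\mu$-Lipschitz difference. Proposition 1 gives
$$P(S)\le\delta+\int_{\mathcal W}\big(e^\varepsilon Q(S|W)+\delta_\mu(\varepsilon)\big)\,d\nu_1\le e^{\varepsilon+\eta}Q(S)+\delta_\mu(\varepsilon)+\delta .$$
The ordered pair $(Y,Y')$ was arbitrary, so part 2 follows. ∎

## A.6 Proof of Theorem 6

Fix an integer $k\ge2$ and let $m\to\infty$. Constants may depend on $k$ and $\tau$. Put
$$\ell=\log m,\quad q=\lceil\ell^2\rceil,\quad M=\ell^3,\quad\epsilon=\ell^{-6},\quad\lambda=\frac\tau{\sqrt m},\quad N=\Big\lceil\frac{10q}{\lambda\epsilon}\Big\rceil .$$
Let $\mathsf Z\sim\mathcal N(0,1)$, $\bar\sigma(z)=\mathbb E(z+\mathsf Z)_+$ and $\operatorname{sig}(t)=1/(1+e^{-t})$.

*Step 1: a functional that only large neurons affect.* For integers $|p|\le q$ define
$$r_p=(-1)^{p+1}q\binom{2q}{q+p}\Big/\binom{2q-2}{q-1},\qquad\psi(w)=\sum_pr_p\,\bar\sigma(pw/q).$$
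Up to scale, the $r_p$ are the coefficients of the central difference of order $2q$. They are even in $p$, and $|r_p|\le|r_0|=4q-2$. The second difference of $p_+$ is $\mathbf 1\{p=0\}$, which gives $\sum_pr_p(p/q)_+=1$.

We have $\bar\sigma(z)=z_++\bar\sigma(-|z|)$. With $R=|r_0|\bar\sigma(0)\asymp q$, it follows that
$$\psi(w)=|w|-R+O\big(qe^{-w^2/(2q^2)}\big)\qquad\text{for }|w|\ge q.\tag{A.8}$$

Since $\bar\sigma''$ is the normal density, Fourier inversion shows that $\psi(w)$ is a constant multiple of $\int e^{-u^2/2}u^{-2}\sin^{2q}\!\big(\tfrac{wu}{2q}\big)\,du$. Change variables, and use (A.8) to identify the constant. This gives
$$\psi(w)=|w|\ \mathbb E\exp(-2q^2U^2/w^2),\tag{A.9}$$
where $U$ has density proportional to $u^{-2}\sin^{2q}u$. Thus $\psi(w)/|w|$ lies in $[0,1]$ and increases with $|w|$. Together with (A.8), this yields $|w|-\psi(w)\ge c\min(|w|,q)$.

For a neuron $\vartheta=(a,w)\in\mathbb R\times\mathbb R^k$, put $\bar w=k^{-1/2}\sum_l|w_l|$ and $\bar\psi=k^{-1/2}\sum_l\psi(w_l)$. Define its *gain* $G=a\bar\psi$ and its *energy*
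$$\mathcal E=\tfrac12|\vartheta|^2-G=\tfrac12(a-\bar\psi)^2+\tfrac12\sum_l\Big(|w_l|-\frac{\bar w}{\sqrt k}\Big)^2+\tfrac12(\bar w^2-\bar\psi^2).\tag{A.10}$$
All three terms are nonnegative. The last two sum to $\frac12(|w|^2-\bar\psi^2)\ge c|w|\min(|w|,q)$. The first is at least $a^2/8$ when $|a|\ge2|w|$.

Call a neuron *small* if $|\vartheta|\le\ell$, and *large* otherwise. Since $\Pr(|U|\le1)\le e^{-cq}$, (A.9) and the preceding bounds give
$$|G|\le m^{-2}\ \text{ for small neurons},\qquad\mathcal E\ge c\ell|\vartheta|\ \text{ for large neurons}.\tag{A.11}$$
Let $\mathcal E_{\rm tot}$ be the total energy of the large neurons among $m$ independent standard Gaussian ones. For each fixed $\iota\in(0,1]$ and all large $m$,
$$\mathbb E_\pi\exp\Big(\sum_jG_j+(1-\iota)\mathcal E_{\rm tot}\Big)\le\Big(e^{m^{-2}}+\int_{|\vartheta|>\ell}e^{-\iota\mathcal E}d\vartheta\Big)^m\le C.\tag{A.12}$$

Finally, define $\varrho$ and $S$ by
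$$\lambda\sqrt k\,\varrho^2=M,\qquad S=kR\varrho\asymp m^{1/4}\ell^{7/2}.$$

*Step 2: the dataset.* A *site* is a pair $(l,p)$ with $1\le l\le k$ and $|p|\le q$. Place $N$ records at each site. Their inputs are $\epsilon\big((p/q)e_l+e_{\rm new}\big)$, where each record has its own new basis vector $e_{\rm new}$. There are $n_0=k(2q+1)N\asymp\sqrt m\,\ell^{10}$ records, in dimension $k+n_0$.

Let $w_j\in\mathbb R^k$ be the first $k$ incoming weights of neuron $j$, and integrate out the other incoming weights. Given $(a,w)$, the outputs at different records are independent. At site $(l,p)$ they have mean $\epsilon F_{lp}$ and variance $\epsilon^2v_{lp}$, where
$$F_{lp}=\lambda\sum_ja_j\bar\sigma(pw_{jl}/q),\qquad v_{lp}=\lambda^2\sum_ja_j^2\operatorname{Var}\big((pw_{jl}/q+\mathsf Z)_+\big).$$
In particular,
$$\sum_jG_j=\frac1{\lambda\sqrt k}\sum_{l,p}r_pF_{lp}.\tag{A.13}$$

Let $\bar v_p=\mathbb E_\pi v_{lp}$, which is even in $p$. Let $\mathcal T$ be the event that $\sum_j|a_j|^3\le C_1m$ and that $|v_{lp}-\bar v_p|\le C_1\sqrt{n_0/m}$ at all sites. Gaussian concentration and Bernstein's inequality give $\pi(\mathcal T^c)\le e^{-C_2n_0}$, where $C_2$ can be made as large as we wish by increasing $C_1$. By (B2), $\mathcal T^c$ is then negligible under the posterior, also after weighting by a polynomial in $m$ and $|\theta|$.

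Define $\varphi_p(t)=-\log\mathbb E\operatorname{sig}(t+\epsilon\sqrt{\bar v_p}\,\mathsf Z)$. We claim that on $\mathcal T$, a label $y$ at site $(l,p)$ has conditional probability
$$\exp\Big\{-\varphi_p(y\epsilon F_{lp})+O\big(m^{-1/2}+\epsilon^2\sqrt{n_0/m}\big)\Big\}.\tag{A.14}$$
The first three derivatives of $\operatorname{sig}$ are bounded in absolute value by $C\operatorname{sig}$, and $e^{-|z|}\le\operatorname{sig}(t+z)/\operatorname{sig}(t)\le e^{|z|}$. The centered summands of the output are independent and sub-Gaussian, with parameters $\epsilon\lambda|a_j|$. Replacing them one at a time by Gaussians of equal variance therefore gives a relative error $O(\lambda^3\sum_j|a_j|^3)$. Changing the variance to $\epsilon^2\bar v_p$ gives a relative error $O(\epsilon^2|v_{lp}-\bar v_p|)$. This proves (A.14). Summed over all records, the error is $O(m^{1/4}\ell^3)=o(S)$.

We now choose the labels. Each $\varphi_p$ is $1$-Lipschitz. It is convex, since convolution preserves log-concavity, and it satisfies $\varphi_p''\le1/4$. As $\epsilon\to0$, it converges in $C^2([-2,2])$ to the logistic loss, uniformly in $p$. A site with $N_p^+$ positive labels has loss
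$$N_p^+\varphi_p(\epsilon F)+(N-N_p^+)\varphi_p(-\epsilon F).$$
Let $F^*_p=M|p|/(2q)$, so that $\epsilon F^*_p=o(1)$. As $N_p^+$ runs from $0$ to $N$, the derivative of this loss at $F^*_p$ runs between $\pm(\frac12+o(1))\epsilon N$ in steps of at most $2\epsilon$. Choose $N^+_p=N^+_{-p}$ so that the derivative is within $2\epsilon$ of $-r_p/(\lambda\sqrt k)$.

Expand the loss at $F^*$ and use (A.13). After multiplication by a constant, the likelihood $\mathfrak L(a,w)$ satisfies
$$\log\mathfrak L=\sum_jG_j-\Xi+o(S)\quad\text{uniformly on }\mathcal T.\tag{A.15}$$
Here $\Xi$ is the sum of the Taylor remainders and rounding terms. With $\Delta_{lp}=\epsilon|F_{lp}-F^*_p|$, it obeys
$$\sum_{l,p}\big(cN\min(\Delta_{lp}^2,\Delta_{lp})-1\big)\le\Xi\le\sum_{l,p}\big(N\Delta_{lp}^2+2\Delta_{lp}\big).\tag{A.16}$$
From now on, $\Pi$ is the posterior of $(a,w)$ given this dataset.

*Step 3: the normalizing constant.* We show that $\mathbb E_\pi\mathfrak L\ge e^{-S-o(S)}$.

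Restrict neuron 1 to a cube of side $m^{-2}$ around $a_1=\sqrt k\varrho$, $w_1=(\varrho,\dots,\varrho)$. By (A.8) and (A.10), its energy there is $S+o(S)$. Its contribution to $F_{lp}$ is $M(p/q)_++O(\lambda\varrho)$.

We ask the other neurons to contribute $-Mp/(2q)$ to each $F_{lp}$, up to an error of $2m^{-2/5}$. To bound the probability of this, set
$$\bar a_j=-\frac M{\lambda(m-1)}\sum_lw_{jl}\qquad(j\ge2).$$
We have $\mathbb E[\mathsf Z\bar\sigma(p\mathsf Z/q)]=p/(2q)$. By Chebyshev's inequality, the following hold with probability $1-o(1)$ over $w$:

- The weights $\bar a$ give the required contributions within $m^{-2/5}$.
- $|\bar a|^2\le CM^2$.
- Each contribution is a linear functional of $(a_j)_{j\ge2}$ with norm at most $C$.

Shifting a symmetric set by $\bar a$ multiplies its Gaussian measure by at least $e^{-|\bar a|^2/2}$. An intersection of symmetric slabs has Gaussian measure at least the product of their measures [23]. So the requirement holds with probability at least $e^{-C\ell^6}$. Neuron 1 has a negligible effect on the conditions defining $\mathcal T$, so imposing $\mathcal T$ removes at most $e^{-n_0}$ from this probability.

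On the resulting event, $|F_{lp}-F^*_p|\le C\lambda\varrho$, so $\Xi\le\ell^C$. Since $\sum_pr_pp=0$, we also have $|\sum_{j\ge2}G_j|\le m^{1/10}\ell^C$. Now (A.15) proves the claim. Consequently,
$$\frac{d\Pi}{d\pi}\le\exp\Big(\sum_jG_j-\Xi+S+o(S)\Big)\quad\text{on }\mathcal T.\tag{A.17}$$

*Step 4: one neuron dominates.* By (A.12), (A.17) and Markov's inequality, $(1-\iota)\mathcal E_{\rm tot}+\Xi\le(1+\iota)S$ with $\Pi$-probability $1-o(1)$. Let $\iota\to0$ slowly and use (A.16) and (A.13). With probability $1-o(1)$,
$$\mathcal E_{\rm tot}\le(1+o(1))S,\qquad\max_{l,p}|F_{lp}-F^*_p|\le m^{-1/9},\qquad\sum_jG_j=(1+o(1))k\varrho^2.\tag{A.18}$$

Work on this event. By (A.11), the neurons with $\ell<|\vartheta_j|\le m^{1/5}$ satisfy $\sum|\vartheta_j|^2\le CSm^{1/5}=o(\varrho^2)$. Their total gain is therefore $o(\varrho^2)$, as is that of the small neurons.

For a neuron with $|\vartheta_j|>m^{1/5}$, put $\varrho_j=\bar w_j/\sqrt k$. Since $\sqrt S=o(m^{1/5})$, (A.10) and (A.8) give
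$$|w_{jl}|\sim\varrho_j,\qquad a_j\sim\sqrt k\,\varrho_j,\qquad G_j\sim k\varrho_j^2,\qquad\mathcal E_j\ge(1-o(1))kR\varrho_j,$$
uniformly over such neurons. Summing over them, (A.18) yields
$$\sum\varrho_j\le(1+o(1))\varrho,\qquad\sum\varrho_j^2=(1+o(1))\varrho^2.$$
Hence the largest neuron has $\varrho_j\sim\varrho$. All other large neurons together have $\sum|\vartheta_j|^2=o(\varrho^2)$.

*Step 5: one output is spread out.* Let $x_*=2^{-k}(1,2,\dots,2^{k-1})\in\mathbb R^k$. Then
$$f_\theta(x_*)=\frac\lambda2\sum_ja_j\langle w_j,x_*\rangle+\frac\lambda2\sum_ja_j|\langle w_j,x_*\rangle|.$$
Since $\bar\sigma(z)-\bar\sigma(-z)=z$, we have $\lambda\sum_ja_jw_{jl}=q(F_{l,1}-F_{l,-1})$. By (A.18), the first term is $o(1)$.

By Step 4, the large neurons contribute $\frac M2|\langle\zeta_*,x_*\rangle|+o(M)$ to the second term. Here $\zeta_*\in\{\pm1\}^k$ is the sign vector of the largest neuron.

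It remains to control the small neurons. Condition on $\mathcal M=(a_j,|w_{jl}|)_{j,l}$. The exact likelihood factorizes over the axes, so the sign vectors $\zeta^l=(\operatorname{sign}w_{jl})_j$ are independent. Each has the same law as its negative, because $N^+_p=N^+_{-p}$. In particular, $\zeta_*$ is uniform given $\mathcal M$.

Let $\Pi^\circ\propto e^{\sum_jG_j}\pi$. Under $\Pi^\circ$, all signs are independent and uniform given $\mathcal M$. By (A.12) and (A.17), $\log(d\Pi/d\Pi^\circ)\le CS$ on $\mathcal T$. Off $\mathcal T$ it is at most $Cn_0+\sum_j|\vartheta_j|^2$. Hence $\mathrm{KL}(\Pi\|\Pi^\circ)\le CS$. By the chain rule and Markov's inequality, with probability $1-o(1)$ over $\mathcal M$, each $\zeta^l$ has relative entropy at most $m^{1/3}$ with respect to the uniform law.

Suppose $\zeta,\zeta'$ are independent sign vectors with this entropy bound. Put $\Sigma=\mathbb E\zeta\zeta^\top-I$, and define $\Sigma'$ likewise. Under the uniform law, the Hanson–Wright inequality gives $\mathbb E\exp(c\,\zeta^\top\Sigma\zeta/\|\Sigma\|_F)\le2$. The variational formula for relative entropy then gives $\|\Sigma\|_F\le Cm^{1/3}$. For coefficients $|\mathsf c_j|\le\lambda\ell^2$, it follows that
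$$\mathbb E\Big(\sum_j\mathsf c_j\zeta_j\zeta'_j\Big)^2\le\lambda^2\ell^4\big(m+\|\Sigma\|_F\|\Sigma'\|_F\big)\le C\ell^4.\tag{A.19}$$

For each small neuron, expand $\lambda a_j|\langle w_j,x_*\rangle|$ as a multilinear polynomial in $\zeta^1_j,\dots,\zeta^k_j$. Its coefficients are at most $\lambda\ell^2$ in absolute value, and only even degrees occur.

Summed over $j$, each nonconstant monomial has the form in (A.19). Take $\zeta$ to be one of its factors and $\zeta'$ to be the entrywise product of the others. Multiplying by independent signs does not increase relative entropy, so (A.19) applies. There are fewer than $2^k$ monomials, and $\ell^2=o(M)$. Hence, for some function $f_0$,
$$f_\theta(x_*)=f_0(\mathcal M)+\frac M2|\langle\zeta_*,x_*\rangle|+o(M)\quad\text{in }\Pi\text{-probability}.$$

Given $\mathcal M$, the variable $|\langle\zeta_*,x_*\rangle|$ is uniform on $2^{k-1}$ distinct values. Since $M\to\infty$, for each fixed $T$ we obtain
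$$\sup_{u\in\mathbb R}\Pi\big(|f_\theta(x_*)-u|\le T\big)\le2^{1-k}+o(1).\tag{A.20}$$

*Step 6: the neighboring datasets.* Choose $y=\pm1$ with $\mathbb E_\Pi\operatorname{sig}(yf_\theta(x_*))\ge1/2$. Let $Y$ be the dataset above together with $(x_*,y)$. Its posterior satisfies $P\le2\Pi$.

Form $Y'$ either by flipping this label or by adding the record $(x_*,-y)$. Write $X=yf_\theta(x_*)$. Up to an additive constant, $\log(dP/dQ)$ equals $X$ in the first case and $\log(1+e^X)$ in the second. In both cases the optimal test thresholds $X$.

Fix $T>0$. We have $P(X<-T)\le2e^{-T}$, and $|\log(1+e^X)-X|\le T+1$ when $X\ge-T$. So (A.20) gives, in both cases,
$$1-\mathrm{TV}(P,Q)=\int\min(dP,dQ)\le P\Big(\Big|\log\frac{dP}{dQ}\Big|\le T\Big)+2e^{-T}\le2^{2-k}+4e^{-T}+o(1).$$
Choose $k$ and $T$ so that this is below $\gamma$ for large $m$.

For large $m$, the number of records and the dimension are both at most $\sqrt m\log^{11}m$. Extra input coordinates and records with $x=0$ do not affect the posterior of $(a,w)$. We can therefore pad to any larger $n$ and $d$. ∎
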